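# Computation and Path Length under Intermediate Rewards: Tight Bounds for Every Discount Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhai, Baek, Zhou, Jiao, and Ma (2022) showed that rewards at one-way subgoals let a greedy policy reach the goal after a few synchronous value iterations. Their multi-path theorem requires deterministic transitions, equal subgoal rewards, a small terminal reward, and $\gamma+\gamma^h\le1$, where $h$ is the minimum distance between subgoals. We remove all four conditions. In any finite MDP with bounded expected total reward, the greedy policy reaches the goal once the number of iterations covers the distance to the next reward. We bound its expected running time by an expression that is attained. In the original deterministic model, with $N$ subgoals and $k$ iterations, the greedy path has length $O(Nk)$ uniformly in the discount and the two reward levels. When these levels agree, the sharp constant is $\log_23$. We also quantify the trade-off between computation and path length. When $n$ items must be collected in an undirected maze, the worst-case ratio of the greedy path to the shortest one is $\Theta(\max\{1,H/k\}\log n)$, where $H=1/\ln(1/\gamma)$.

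## 1. Introduction

A common way to speed up planning in a goal-reaching Markov decision process (MDP) is to pay the agent for completing subgoals. Zhai et al. (2022) measured this benefit by the number of synchronous value iteration (SVI) updates needed before the greedy policy reaches the goal. With a terminal reward alone, this number is the distance to the goal. With rewards at *one-way* subgoals, which cannot be visited twice, it can fall to the distance between subgoals.

When several routes lead to the goal, their proof forces the agent to head for the closest subgoal. This needs strong discounting, and they leave the length of the resulting path unquantified. They list stochastic transitions, unequal rewards, revisitable subgoals, and the tightness of their conditions as open directions. This paper addresses these four.

### 1.1 Motivating Examples

Consider Pacman without a ghost on an $m\times m$ grid, with a pellet in every cell but the first. If only winning is rewarded, no information reaches the initial state before about $m^2$ updates. If pellets are rewarded, one is always within $2m$ steps. However, adjacent pellets give $h=1$, so the earlier theorem applies only for $\gamma\le1/2$. At $\gamma=0.9$ it would require pellets to be 22 steps apart.

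The difficulty is that a greedy agent need not take the closest reward. Suppose $\gamma^k=1/2$, and the agent stands one step from a unit reward. If it sees two unit rewards $k$ and $k+1$ steps away in another direction, it turns toward them. Its horizon moves with it, so it may later abandon those as well. We therefore ask:

> *Does an agent that keeps changing its target still reach the goal, and how long does it take?*

### 1.2 Our Formulation and Main Results

We keep the algorithm and the complexity measure of Zhai et al. Our analysis follows the value function along the greedy trajectory, without predicting which subgoal comes next.

| | Zhai et al., multi-path setting | This paper |
|---|---|---|
| Transitions | deterministic | stochastic |
| Discount | $\gamma+\gamma^h\le1$ | any $\gamma\in(0,1)$ |
| Subgoal rewards | all equal to $B_I$ | any positive values |
| Terminal reward | $B<B_I/(1-\gamma^h)$ | any positive value |
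| Subgoals | one-way | bounded expected number of visits |

Their Theorem 4.3 also lists a range of $B/B_I$ for $\gamma+\gamma^h>1$, but that range is empty (Section 4.3).

**Our Contributions.**

1. We prove success under the conditions in the right column, with a bound on the expected time that is attained. The condition on visits is necessary (Theorem 4.1).
2. In the original deterministic model, we bound the path length independently of the discount and of $B/B_I$. The constant is sharp when $B=B_I$ (Theorem 4.2).
3. We find exactly when the closest-subgoal conclusion holds. In particular, that route to success cannot go beyond $\gamma+\gamma^h\le1$ (Theorem 4.3).
4. For collection tasks, we give matching upper and lower bounds on the ratio of the greedy path to the shortest path (Theorems 5.1 and 5.2).

### 1.3 Organization of this Paper

Sections 2 and 3 set up the model. Section 4 states the success guarantees, and Section 5 compares greedy paths with shortest paths. Section 6 discusses related work and limitations. Full proofs are in the appendices.

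## 2. Background and Problem Formulation

### 2.1 Assumptions of the MDP

The MDP has finite state and action sets $\mathcal S,\mathcal A$, a transition kernel $P$, a discount $\gamma\in(0,1)$, terminal states $\mathcal S_T$, and an initial state $s_0\notin\mathcal S_T$. Arriving at a state $s$ pays $b(s)\ge0$, and $b>0$ on $\mathcal S_T$. The episode ends at $T=\inf\{t:s_t\in\mathcal S_T\}$. We call $H=1/\ln(1/\gamma)$ the *discount horizon*.

A path is a sequence of transitions of positive probability. We write $D(s,X)$ for the least number of steps, at least one, in a path from $s$ to the set $X$.

### 2.2 Successful Policies

SVI starts from $V_0=0$, keeps $V_k=0$ on $\mathcal S_T$, and elsewhere computes
$$Q_k(s,a)=\sum_{s'}P(s'|s,a)\,[\,b(s')+\gamma V_k(s')\,],\qquad V_{k+1}(s)=\max_aQ_k(s,a).$$

**Definition 2.1.** A policy is *$k$-greedy* if it always takes an action maximizing $Q_k(s_t,\cdot)$, with ties broken in any way. A policy is *successful* if $T<\infty$ almost surely.

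The value $V_k(s)$ is the best expected return over $k$ steps, where a reward at step $t$ has weight $\gamma^{t-1}$. Hence $V_k\le V_{k+1}$. Under any $k$-greedy policy, for $t<T$,
$$V_k(s_t)\le\mathbb E\,[\,b(s_{t+1})+\gamma V_k(s_{t+1})\mid\text{history up to }t\,].\tag{2.1}$$

## 3. Intermediate States and Intermediate Rewards

### 3.1 Intermediate States

The *intermediate states* $\mathcal S_I$ are the nonterminal states with $b>0$. Put $N=|\mathcal S_I|$ and $\mathcal S_R=\mathcal S_I\cup\mathcal S_T$.

**Definition 3.1.** The MDP is *one-way* if no path visits an intermediate state twice.

Both the single-path and the multi-path settings of Zhai et al. are one-way.

**Definition 3.2.** The MDP is *$(d,p)$-spaced*, with $p>0$, if from every nonterminal state some policy arrives in $\mathcal S_R$ at one of the next $d$ steps with probability at least $p$.

If $\mathcal S_T$ is reachable from every state, this holds for $d=\max_{s\notin\mathcal S_T}D(s,\mathcal S_R)$ and some $p>0$.

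### 3.2 Rewards

Let $b_{\min}$ be the smallest reward on $\mathcal S_R$, and let
$$R=\sup_\pi\mathbb E_\pi\sum_{t=1}^Tb(s_t).$$
One-way MDPs have $R<\infty$. More generally, $R<\infty$ exactly when the expected number of visits to $\mathcal S_I$ is bounded over all policies.

Rewards are *two-level* if $b=B_I$ on $\mathcal S_I$ and $b=B$ on $\mathcal S_T$. This is the model of Zhai et al. They are *unit* rewards if $B=B_I=1$.

## 4. Main Results

### 4.1 Stochastic Transitions and Arbitrary Rewards

**Theorem 4.1 (Reaching the Goal).** *Let the MDP be $(d,p)$-spaced. For $\gamma\in(0,1)$ and $k\ge d$, put*
$$q=(1-p)\gamma^d,\qquad v=b_{\min}\,p\,\gamma^{d-1}\,\frac{1-q^{\lfloor k/d\rfloor}}{1-q}.$$

*(a) If $R<\infty$, then every $k$-greedy policy is successful, and*
$$\mathbb E\,T\le\frac{R-\gamma v}{(1-\gamma)v}.\tag{4.1}$$

*(b) For all $N,d,p,\gamma$ and all $k\ge d$ with $d\nmid k+1$, some $k$-greedy policy attains equality in a one-way $(d,p)$-spaced MDP with unit rewards and $R=N+1$.*

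*(c) If $R=\infty$, then for every $\gamma$ close enough to 1 and all sufficiently large $k$, no deterministic stationary $k$-greedy policy is successful.*

By (2.1), the value must grow in expectation at every step, except for what is paid out as reward. Since the value never falls below $v$, a finite total reward can sustain this only for a limited time. The proof is in Appendix A.1.

The threshold $k\ge d$ cannot be lowered by more than one. In a corridor of length $d$ with a self-loop at $s_0$, we have $Q_k(s_0,\cdot)=0$ for $k\le d-2$, so looping forever is greedy.

To interpret (4.1), take unit rewards, $R=N+1\ge2$, and $H\ge d$, and put $L=d/p$. Then $1-q\asymp p+d/H$, so the bound has order
$$N\,(H+L+HL/k).$$
The choice $k=H=d$ gives $O(NL)$. For fixed $k$, a discount closer to one makes the worst case longer.

### 4.2 Deterministic Transitions

With deterministic transitions, distances need only be measured from $s_0$ and from the subgoals. For two-level rewards, the dependence on $H$ also disappears.

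**Theorem 4.2 (Discount-Free Path Length).** *Let the MDP be deterministic and one-way, let $\gamma\in(0,1)$, and let*
$$k\ge d^\star:=\max_{u\in\{s_0\}\cup\mathcal S_I}D(u,\mathcal S_R).$$

*(a) Every $k$-greedy policy is successful.*

*(b) With two-level rewards, $T\le(6N+1)k$ for all $B,B_I>0$.*

*(c) With unit rewards, $T\le(N\log_23+1)k$.*

*(d) The constant $\log_23$ is optimal. For $k\ge4$, $N\ge2$, and $\gamma=2^{-1/k}$, there is such an MDP with unit rewards in which every $k$-greedy policy has $T=(N-1)(\lfloor k\log_23\rfloor-1)+k$.*

The proof, in Appendix A.2, measures progress by $H\ln V_k$, which rises by at least one on each unrewarded step. When $\gamma$ is near one, $V_k$ is confined to narrow intervals, and we count only the progress made inside those intervals. Collecting a unit reward then undoes at most $k\log_23$ steps of progress.

### 4.3 Finding the Closest Intermediate State

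Call an MDP *$h$-separated* if $D(u,\mathcal S_R)\ge h$ for all $u\in\mathcal S_I$. As in Zhai et al., $\mathcal S_T$ is *directly reachable* from $s$ if some path from $s$ reaches it without arriving at an intermediate state.

**Theorem 4.3 (Exact Threshold).** *Fix $\gamma,h,B,B_I$. The following are equivalent.*

*(i) Take any deterministic, one-way, $h$-separated MDP with these two-level rewards, any nonterminal $s$ from which $\mathcal S_T$ is not directly reachable, and any $k\ge D(s,\mathcal S_I)$. Then every $k$-greedy policy goes from $s$ to $\mathcal S_I$ in $D(s,\mathcal S_I)$ steps.*

*(ii) $\gamma+\gamma^h\le1$ and $B/B_I<(1-\gamma)/\gamma^{1+h}$.*

Sufficiency uses the geometric-series estimate of Zhai et al., and necessity uses a two-branch example (Appendix A.3).

Their Theorem 4.3 allows $B/B_I<1/(1-\gamma^h)$ when $\gamma+\gamma^h\le1$. Otherwise it allows $1/(1-\gamma^h)<B/B_I<(1-\gamma)/\gamma^{1+h}$. The identity
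$$(1-\gamma)(1-\gamma^h)-\gamma^{1+h}=1-\gamma-\gamma^h$$
shows that (ii) contains the first range, strictly when $\gamma+\gamma^h<1$, and that the second range is empty.

## 5. Connections to Finding the Shortest Path

In a general one-way MDP, the greedy path can be $\Omega(N)$ times longer than the shortest one. The example in Theorem 4.2(d), whose shortest path has length $k$, shows this. We can say much more for tasks like Pacman.

**Collection Tasks.** An agent moves in a finite MDP of *positions*, starting at $x_0$. There are pellets at $n$ other positions. The first visit to a pellet eats it and pays one, and the episode ends when none remain. A state records the position, the remaining pellets, and whether one was just eaten. This is a one-way MDP with unit rewards. Let $\ell=\min_\pi\mathbb E_\pi T$.

A *maze* is a connected undirected graph in which the agent may move to a neighbor or stay. In a maze, $\Delta$ is the largest distance between two points among $x_0$ and the pellets. In a general environment, $\bar\Delta$ is the diameter: the maximum, over ordered pairs of positions, of the minimum expected travel time.

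**Theorem 5.1 (Near-Shortest Paths).** *Put $\eta=\max\{1,H/k\}$. Every $k$-greedy policy satisfies the following.*

*(a) In a maze, for every $\gamma\in(0,1)$ and $k\ge\Delta$,*
$$T\le16\,\eta\,(1+\ln n)\,\ell.$$

*(b) In any environment, possibly directed and stochastic, if $\min\{k,H\}\ge4\bar\Delta$, then*
$$\mathbb E\,T\le28\,\eta\,(1+\ln n)\,(\ell+\bar\Delta).$$

For (a), we cut a shortest walk into blocks that fit inside the agent's horizon. Eating a pellet while $j$ others remain in its block lowers $\ln V_k$ by only $O(1/j)$. The last pellets of the blocks are handled by a packing argument. See Appendix B.1.

**Theorem 5.2 (Matching Lower Bound).** *Let $\eta=\max\{1,H/k\}$, $n\ge10^5\eta^3$, and $\min\{k,H\}\ge n^2$. There is a maze with $n$ pellets and $\Delta\le k$ in which every $k$-greedy policy has*
$$T\ge\tfrac1{140}\,\eta\,(1+\ln n)\,\ell.$$

For $k\le H$, the maze shows the agent larger and larger clusters of pellets. The agent eats only the last one and then starts over. For $k>H$, geometrically decreasing cluster sizes make it cross a tree repeatedly. See Appendix B.2.

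**The Trade-Off.** In the range of Theorem 5.2, the worst-case ratio $T/\ell$ over mazes with $\Delta\le k$ is inversely proportional to $k$ until $k\approx H$. After that it stays at $\Theta(\log n)$, however many updates are performed. In the grid of Section 1.1, $2m$ updates and any $H\le2m$ give a path within a factor $O(\log m)$ of the shortest.

## 6. Related Works and Discussion

### 6.1 Related Works

**Subgoals and Reward Design.** The closest work is Zhai et al. (2022), whose model we use. We know of no later strengthening of their multi-path theorems. Wen, Precup, Ibrahimi, Barreto, Van Roy, and Singh (2020) obtain computational savings by decomposing an MDP hierarchically. Potential-based shaping (Ng, Harada, & Russell, 1999) preserves optimal policies, which the rewards studied here need not do. Laidlaw, Russell, and Dragan (2023) relate the lookahead needed for optimal actions to the performance of deep RL. Molinghen and Lenaerts (2025) study unrewarded subgoals experimentally.

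**Rolling Horizons.** Inequality (2.1) is the standard monotonicity argument of rolling-horizon control and rollout (Hernández-Lerma & Lasserre, 1990; Bertsekas, 2005). For stochastic shortest path problems, Hansen and Abdoulahi (2015) certify termination through the Bellman residual, and Hansson and Wahlberg (2026) bound hitting times through the error in the value function. In our setting $V_k$ can be far from optimal, and the goal can lie beyond the horizon. The first construction for Theorem 5.2 resembles the fan-shaped procrastination graphs of Kleinberg and Oren (2014), where changes of plan come from present bias.

**Collectible Rewards.** Maximizing discounted return in a maze is the discounted-reward traveling salesman problem of Blum, Chawla, Karger, Lane, Meyerson, and Minkoff (2007). Zahavy, Hasidim, Kaplan, and Mansour (2020) analyze local policies for it, and also use cliques of rewards in their lower bounds. Those works approximate the discounted return, whereas we bound the time to finish. Rosenkrantz, Stearns, and Lewis (1977) proved that the nearest-neighbor rule has worst-case ratio $\Theta(\log n)$. By Theorem 4.3, that rule corresponds to $\gamma\le1/2$. Our packing step is a form of their argument, and Theorem 5.1(a) extends the logarithmic bound to every discount once $k\ge\max\{\Delta,H\}$.

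### 6.2 Discussion

**Asynchronous Updates.** The proofs of Theorems 4.1(a), 4.2(a), and 5.1 apply to any function $V$ that satisfies (2.1) and lies between $V_k$ and the optimal value. Asynchronous value iteration from zero has these properties after $k$ passes that each update every state. The same guarantees therefore hold for it.

**Limitations.** Like Zhai et al., we count updates over the whole state space, which is exponentially large in a collection task. We do not address exploration or negative rewards. Section 5 assumes unit rewards.

### 6.3 Future Works

For $k\le H$, our hard maze has $\Delta$ comparable to $k$. We do not know the worst-case ratio when $\Delta\ll k\ll H$. It would also be useful to extend Theorem 5.1 to tasks with precedence constraints, such as keys and doors.

## Appendix A. Proofs of Section 4

Throughout the appendices, $V=V_k$.

### A.1 Proof of Theorem 4.1

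**(a)** Define $v_0=0$ and $v_j=b_{\min}p\gamma^{d-1}+qv_{j-1}$. By induction, $v_j\le b_{\min}$.

We claim that $V_{jd}\ge v_j$ at all nonterminal states. Follow the policy of Definition 3.2 for $d$ steps. It collects a reward with some probability $p'\ge p$, and otherwise ends at a nonterminal state. By induction,
$$V_{jd}(s)\ge p'\gamma^{d-1}b_{\min}+(1-p')\gamma^dv_{j-1}\ge v_j,$$
since the middle expression is increasing in $p'$. Thus $V\ge v_{\lfloor k/d\rfloor}=v$ outside $\mathcal S_T$.

Set rewards after time $T$, and values from time $T$ on, to zero. Taking expectations in (2.1) and summing over $t<m$ gives
$$V(s_0)+(1-\gamma)\sum_{t=1}^{m-1}\mathbb E\,V(s_t)\le R+\gamma\,\mathbb E\,V(s_m).$$
Here $\mathbb E\,V(s_t)\ge v\Pr(T>t)$ and $V$ is bounded, so $\mathbb E\,T<\infty$. It follows that $\mathbb E\,V(s_m)\to0$. In the limit,
$$v+(1-\gamma)v\,(\mathbb E\,T-1)\le R,$$
which is (4.1).

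**(b)** Note that $d\ge2$ and $v\le1$. Take unrewarded states $x_0,\dots,x_N$ and $y_0,\dots,y_{d-1}$, intermediate states $u_1,\dots,u_N$, and a terminal state $g$. Start at $x_0$.

For $j<d-1$, the state $y_j$ leads to $y_{j+1}$. The state $y_{d-1}$ leads to $g$ with probability $p$, and otherwise to $y_0$. At $x_i$ and $u_i$ there are two actions.

- *Exit* leads to $y_1$.
- *Try*, for $i<N$, leads to $u_{i+1}$ with probability $\varepsilon=(1-\gamma)v$. For $i=N$, it leads to $g$ with probability $\varepsilon'=\varepsilon/(1-\gamma v)\le1$. On failure it leads to $x_i$.

This MDP is one-way and $(d,p)$-spaced, and $R=N+1$.

We have $Q_j(\cdot,\text{exit})=V_{j+1}(y_0)=v_{\lfloor(j+1)/d\rfloor}$. Since $d\nmid k+1$, this is at most $v$ for $j\le k$, and equals $v$ for $j\in\{k-1,k\}$. Also,
$$\varepsilon+\gamma v=\varepsilon'+(1-\varepsilon')\gamma v=v.$$
By induction, $V_j\le v$ at every $x_i$ and $u_i$ for $j\le k$, with equality at $j=k$. Both actions therefore have $Q_k=v$, and always trying is $k$-greedy. Its expected time is
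$$\frac N\varepsilon+\frac1{\varepsilon'}=\frac{N+1-\gamma v}{(1-\gamma)v}.$$

**(c)** By monotone convergence, the optimal discounted value at $s_0$ tends to infinity as $\gamma\uparrow1$. There are finitely many deterministic stationary policies. Each successful one has $\mathbb E\,T<\infty$, because its Markov chain is finite, so its return is bounded independently of $\gamma$. Hence none of the successful ones is optimal for $\gamma$ near one.

Fix such a $\gamma$. Since $Q_k$ converges to the optimal Q-function and the MDP is finite, every $k$-greedy action is optimal for large $k$. The claim follows. ∎

### A.2 Proof of Theorem 4.2

**(a)** Since $k\ge d^\star$, the function $V$ is positive at $s_0$ and on $\mathcal S_I$. On an unrewarded greedy step, (2.1) gives
$$V(s_{t+1})\ge V(s_t)/\gamma.\tag{A.1}$$
Thus $V(s_t)>0$ for all $t<T$, and no state repeats between consecutive rewards. Every unrewarded stretch is therefore finite. There are at most $N$ intermediate rewards, so $T<\infty$.

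**(b) and (c)** Rescale so that $B_I=1$, and put $x=\gamma^k$. Define
$$\mathcal W=\{1,\dots,N\}\cup\{B,B+1,\dots,B+N\},\qquad Z=\bigcup_{w\in\mathcal W}[xw,w],$$
$$\mu(X)=H\int_{X\cap Z}\frac{dz}z,\qquad\psi(z)=\mu((0,z]),\qquad\omega=\sup_{y\ge0}\mu([y,y+1]).$$
Each interval $[xw,w]$ has $\mu$-measure $H\ln(1/x)=k$.

If $V(s)>0$, it is the return of a path of at most $k$ steps, with some undiscounted reward $w\in\mathcal W$. Then $\gamma^{k-1}w\le V(s)\le w$. So $[\gamma V(s),V(s)]\subset Z$, and
$$\psi(V(s))-\psi(\gamma V(s))=1.$$
For $0\le t\le T-2$ we have $b(s_{t+1})\in\{0,1\}$, and (2.1) now gives
$$\psi(V(s_t))\le\psi(V(s_{t+1}))-1+\omega\,b(s_{t+1}).$$
Sum these inequalities. Since $\psi(V(s_0))\ge1$, and $V(s_{T-1})\le B$ by (2.1),
$$T\le\psi(B)+N\omega.$$

In general $\psi(B)\le(2N+1)k$, and $\omega\le4k$ by Lemma C.1. This proves (b). If $B=1$, then $\psi(1)=k$, and Lemma C.1 gives $\omega\le k\log_23$. This proves (c).

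**(d)** Put $\lambda=\lfloor k\log_23\rfloor-1$, so that $k<\lambda<2k$. The intermediate states are $u_1,\dots,u_{N-1}$ and a decoy $f$, which leads in one step to the terminal state $g$. Put $u_0=s_0$.

For $0\le i\le N-2$, build a directed corridor $u_i=z_0,z_1,\dots,z_\lambda=u_{i+1}$ with two side exits:

- an edge from $z_{k-1}$ to $g$;
- a directed corridor of length $2k-\lambda$ from $z_{\lambda-1}$ to $f$.

Finally, join $u_{N-1}$ to $g$ by a directed corridor of length $k$. Then $d^\star=k$.

At $z_{k-1}$, the side exit has Q-value 1. Continuing can reach $f$ at step $k$ and $g$ at step $k+1$, so its Q-value is at least $\gamma^{k-1}+\gamma^k>1$.

At $z_{\lambda-1}$, continuing has Q-value $1+\gamma V(u_{i+1})\ge1+\gamma^k=3/2$. The side exit has Q-value
$$\gamma^{2k-\lambda-1}(1+\gamma)<2\gamma^{2k-k\log_23}=3/2.$$
The agent therefore takes no side exit, and $T=(N-1)\lambda+k$. ∎

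### A.3 Proof of Theorem 4.3

For $j\ge1$, put
$$f_j=B_I\sum_{i=0}^{j-1}\gamma^{ih}+\gamma^{jh}B,\qquad f_\infty=\frac{B_I}{1-\gamma^h}.$$
Condition (ii) says that $\gamma f_\infty\le B_I$ and $\gamma f_1<B_I$. Since
$$f_j=\gamma^{(j-1)h}f_1+(1-\gamma^{(j-1)h})f_\infty,$$
it is equivalent to $\gamma f_j<B_I$ for all finite $j$.

Assume (ii), and put $D=D(s,\mathcal S_I)$. On any path from $s$, the first reward is intermediate. If it comes after step $D$, the return is at most $\gamma^Df_j<\gamma^{D-1}B_I$ for some $j$. A shortest path to $\mathcal S_I$ earns at least $\gamma^{D-1}B_I$. Hence every greedy action begins a path that arrives in $\mathcal S_I$ at step $D$. If $D>1$, the next state satisfies the same hypotheses with $D-1$. Induction gives (i).

If (ii) fails, choose $j$ with $\gamma f_j\ge B_I$, and put $k=1+jh$. Give $s$ two directed corridors. The first has an intermediate state at step 1 and terminates at step $k+2$. The second has intermediate states at steps $2,2+h,\dots,2+(j-1)h$ and terminates at step $k+1$. Their Q-values are $B_I$ and $\gamma f_j$. Entering the second corridor is therefore greedy, and (i) fails. ∎

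## Appendix B. Proofs of Section 5

Put $\Lambda=1+\ln n$ and $\kappa=\min\{k,H\}$, so that $\eta=H/\kappa$. Let $\nu(s)$ be the number of pellets remaining at $s$.

### B.1 Proof of Theorem 5.1

**(a)** We have $d^\star\le\Delta\le\ell$. By Appendix A.2(a), $T<\infty$ and $V(s_t)>0$ for $t<T$. Fix a walk of length $\ell$ from $x_0$ through all pellets, and call it the reference walk.

*When $\kappa>2\ell$.* From $x_0$ or any pellet position, the whole reference walk can be covered in $2\ell$ steps. So $\gamma V\ge\gamma^{2\ell}\nu$ at the start and after each reward. By (A.1), this persists on unrewarded steps. Apply Lemma C.2 with $\theta=\gamma^{2\ell}$. Here $\tau=H(e^{2\ell/H}-1)\le2(e-1)\ell$, so $T\le5\ell\Lambda$.

*When $\kappa\le2\ell$.* Let $U$ contain all pellets except the one the agent eats last. For $u\in U$, consider the state just after $u$ is eaten. Let $y_u$ be the value of $\gamma V$ there, and let $\delta_u$ be the distance to the nearest remaining pellet.

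Taking logarithms in (2.1), for $t\le T-2$,
$$\ln V(s_t)\le\ln V(s_{t+1})-\frac1H+\ln\Big(1+\frac{b(s_{t+1})}{\gamma V(s_{t+1})}\Big).$$
Sum over $t$, using $V(s_0)\ge\gamma^{\ell-1}$ and $V(s_{T-1})\le1$. This gives
$$T\le\ell+H\sum_{u\in U}\ln(1+1/y_u).\tag{B.1}$$

Divide $(0,\ell]$ into $M=\lceil2\ell/\kappa\rceil\le4\ell/\kappa$ intervals of length at most $\kappa/2$. Group the pellets into blocks by the interval in which the reference walk first visits them. From any pellet, its whole block can be covered in at most $\kappa$ steps, by following the reference walk backward and then forward.

If $j\ge1$ pellets of its block remain after $u$ is eaten, then $y_u\ge j\gamma^\kappa\ge j/e$. Its term in the sum is at most $e/j$. These terms total at most $e\Lambda$ per block.

If $u$ is the last pellet eaten in its block, then $y_u\ge\gamma^{\delta_u}$, because $\delta_u\le\Delta\le k$. Its term is at most $\ln2+\delta_u/H$.

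Suppose $i$ pellets of $U$ have $\delta_u\ge\delta$. These pellets and the final pellet are pairwise at distance at least $\delta$, as one sees by considering the earlier-eaten member of each pair. The reference walk visits all $i+1$, so $i\delta\le\ell$. Thus the $i$th largest $\delta_u$ is at most $\ell/i$, and $\sum_{u\in U}\delta_u\le\ell\Lambda$.

Substituting in (B.1),
$$T\le\ell+\ell\Lambda+HM(e\Lambda+\ln2)\le(2+4e+4\ln2)\,\eta\Lambda\ell\le16\,\eta\Lambda\ell.$$

**(b)** Put $\ell'=\ell+\bar\Delta\ge2$. From any state, the agent can return to $x_0$ and imitate a fastest policy for the full task. This finishes in a random time $\sigma$ with $\mathbb E\,\sigma\le\ell'$.

*When $\kappa\ge2\ell'$.* Since $\gamma^\sigma\mathbf1\{\sigma\le k\}\ge1-\sigma/\kappa$, we have $\gamma V\ge(1-\ell'/\kappa)\nu$. Lemma C.2 applies with $\tau=H\ell'/(\kappa-\ell')\le2\eta\ell'$.

*When $\kappa<2\ell'$.* Put $j=\lfloor\kappa/2\rfloor$. Since $\kappa\ge4$, we have $j\ge\kappa/3$. Fix a nonterminal state $s$. Let $g$ be the maximum, over starting positions and policies, of the expected number of distinct pellets remaining at $s$ that are visited in steps $1,\dots,j$.

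Split the finishing policy into rounds of $j$ steps. Given the past, each round eats at most $g$ pellets in expectation. Therefore
$$\nu(s)\le g\,\mathbb E\lceil\sigma/j\rceil\le g(1+\ell'/j)\le5g\ell'/\kappa.$$

By Markov's inequality, the agent can reach the starting position that attains $g$ within $j$ steps with probability at least $1-\bar\Delta/(j+1)\ge1/2$. It can thus eat at least $g/2$ pellets in expectation within $2j\le\kappa$ steps. Pellets eaten on the way still count toward this total. Hence
$$\gamma V(s)\ge\frac g{2e}\ge\frac\kappa{10e\ell'}\,\nu(s).$$
Lemma C.2 applies with $\tau\le10e\,\eta\ell'$.

In both cases, $\mathbb E\,T\le1+10e\,\eta\ell'\Lambda\le28\,\eta\ell'\Lambda$. ∎

### B.2 Proof of Theorem 5.2

A *plan* is a walk of $k+1$ steps with maximum return from the current state. Every $k$-greedy action is the first step of a plan.

A *cluster* of size $w$ is a clique with $w$ pellet vertices and one vertex without a pellet, its *gate*. Only the gate has edges leaving the clique.

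By Lemma C.3, a plan takes a shortest path to its first pellet, and an agent that starts eating a cluster empties it without interruption.

#### When $k\le H$

*Cluster sizes.* Here $\gamma^k=e^{-1/\eta}$. Put
$$C=\Big\lfloor\frac\eta2\ln\frac n{6\eta^2}\Big\rfloor,\qquad z_i=11\eta\,e^{2(i-1)/\eta},\qquad w_i=\lceil z_i\rceil\quad(1\le i\le C).$$
The hypothesis on $n$ gives $\ln(n/(6\eta^2))\ge\frac13\ln n+5$, so $C\ge\eta\Lambda/6$. Also,
$$\sum_iw_i\le\frac{12\eta\,e^{2C/\eta}}{e^{2/\eta}-1}\le6\eta^2e^{2C/\eta}\le n.$$
Increase $w_C$ so that the sum is $n$. Since $z_ie^{1/\eta}\ge z_i+11$ and $11/e>4$,
$$\gamma^kw_{i+1}>w_i\quad(i<C),\qquad\gamma^kw_1>4.\tag{B.2}$$

*The maze.* Cluster $i$ has size $w_i$ and gate $c_i$. Add a start vertex $x_0=c_{C+1}$, viewed as the gate of an empty cluster. Add junctions $J_{r,i}$ for $1\le i\le r\le C$. Join the following pairs by disjoint corridors of length $\rho=\lceil(k+2)/3\rceil$:
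$$(c_{r+1},J_{r,1}),\qquad(J_{r,i},J_{r,i+1})\ \text{ for }i<r,\qquad(J_{r,i},c_i).$$
Finally, join a hub to every gate by a separate path of length $\lfloor k/2\rfloor-1$.

The hub gives $\Delta\le k$ and $\ell\le Ck+n\le2Ck$. Travel between different gates through the hub takes at least $k-3$ steps. Moreover,
$$2\rho+n\le k,\qquad3\rho>k+1.$$
So a plan has time to cross two corridors and empty a cluster, but cannot cross three corridors.

*The trajectory.* Suppose clusters $1,\dots,r$ are full, the others are empty, and the agent is in the clique of $c_{r+1}$. We claim that it visits $J_{r,1},\dots,J_{r,r},c_r$ in order and then empties cluster $r$. By (A.1), it never waits or turns back inside a corridor. It remains to check three kinds of decision.

1. *In the clique of $c_{r+1}$.* The only other gate within two corridors is $c_1$. A walk through the hub eats at most four pellets. By (B.2), every plan goes to cluster 1, and the shortest path there passes through $J_{r,1}$.

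2. *At $J_{r,i}$.* A walk has no time to pass between two gates through the hub, and no corridor joins two gates. So it eats from at most one cluster. The nonempty clusters in range have indices in $\{i-1,i,i+1\}\cap[1,r]$. By (B.2), every plan chooses the largest index. The unique shortest path to that gate goes through $J_{r,i+1}$ if $i<r$, and directly to $c_r$ if $i=r$.

3. *At $c_r$.* If $r=1$, no other cluster remains. If $r\ge2$, a walk whose first pellet is outside cluster $r$ has no time to return. It earns at most $\max\{w_1,4\}<\gamma^kw_r$. So the agent starts eating cluster $r$, and then empties it.

The claim applies successively for $r=C,C-1,\dots,1$. Therefore
$$T\ge\rho\sum_{r=1}^C(r+1)\ge\frac{kC^2}6,\qquad\frac T\ell\ge\frac C{12}\ge\frac{\eta\Lambda}{72}.$$

#### When $k>H$

*The maze.* Now $\eta=1$. Let $C\ge2$ be the largest power of two with $200^C\le n$. Choose a multiple $\rho$ of $C^2$ in $[H/2,H]$.

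Take a complete binary tree with $C$ leaves. Replace each edge from depth $m-1$ to depth $m$ by a corridor of length $\rho4^{-m}$. Label the leaves $0,\dots,C-1$ so that the $m$th least significant bit selects the $m$th branch from the root.

Start at leaf 0. For $i\ge1$, make leaf $i$ the gate of a cluster of size $w_i$. Take $w_i=200^{C-i}$ for $i\ge2$, and give all other pellets to cluster 1. Then $w_i\ge200^{j-i}w_j$ for $j>i$.

The tree has total length at most $\rho$ and height at most $\rho/3$. Hence $\ell\le2\rho+n+C\le3\rho$ and $\Delta\le2\rho/3+2\le k$.

Let $P_i$ be the path from leaf $i-1$ to leaf $i$. It passes through the root, so its length is at least $\rho/2$. If $j>i$ shares its $m$ lowest bits with $i$ or $i-1$, then $2^m\le j-i+1$. The distance from leaf $j$ to $P_i$ is therefore at least
$$\delta=\frac\rho{4(j-i+1)^2},\qquad\text{and}\qquad n+1\le\frac{n^2}{8C^2}\le\delta\le\frac\rho{16}.$$

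*The trajectory.* Suppose clusters $i,\dots,C-1$ are full and the others are empty. Suppose the agent is on $P_i$ or in the emptied cluster $i-1$. We claim that every plan eats its first pellet in cluster $i$.

Take a plan that does not. Among the clusters it eats from before it first eats from cluster $i$, if it ever does, let $j>i$ be the smallest index. Let $t_0\le2\rho/3+1$ be the agent's distance to leaf $i$. The plan eats nothing from cluster $i$ in its first $t_0+2\delta$ steps. Note that $t_0+2\delta\le H<k$.

Modify the plan as follows. Go directly to cluster $i$, empty it, and return to its gate. This takes at most $t_0+n+1\le t_0+\delta$ steps. Then resume the old plan from the moment just before it first ate from cluster $i$, if there is such a moment.

The skipped part of the old plan earned at most $\sum_{j'\ge j}w_{j'}\le2w_j$. Every other pellet of the old plan is eaten no later than before. The gain on cluster $i$ is at least
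$$w_i(\gamma^{t_0+\delta}-\gamma^{t_0+2\delta})\ge\frac{w_i\delta}{eH}\ge\frac{200^{j-i}w_j}{8e(j-i+1)^2}>2w_j,$$
because $200^m>16e(m+1)^2$ for all $m\ge1$. This contradicts optimality and proves the claim.

By Lemma C.3, the agent follows $P_i$ and empties cluster $i$, for $i=1,\dots,C-1$ in turn. Hence $T\ge(C-1)\rho/2\ge C\rho/4$. Since $n\ge10^5$,
$$\frac T\ell\ge\frac C{12}\ge\frac{\ln n}{24\ln200}\ge\frac\Lambda{140}.\qquad∎$$

## Appendix C. Auxiliary Lemmas

**Lemma C.1 (Progress Lost at a Reward).** *For $x\in(0,1)$ and $\beta>0$, let $Z_\beta=\bigcup_{j\ge0}[x(\beta+j),\beta+j]$. For every $I=[y,y+1]$ with $y\ge0$,*
$$\int_{I\cap Z_1}\frac{dz}z\le\log_23\cdot\ln\frac1x,\qquad\int_{I\cap(Z_1\cup Z_\beta)}\frac{dz}z\le4\ln\frac1x.$$

**Proof.** Put $w=1/x$.

*When $w\ge2$.* The integral over $I\cap[x,\infty)$ is at most
$$\ln(1+w)\le\ln(3w/2)\le\log_23\cdot\ln w.$$
Both claims follow, since $Z_1\subset[x,\infty)$ and $Z_\beta\subset[x\beta,\beta]\cup[x,\infty)$.

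*When $w<2$.* For each integer $i\ge1$, we have $Z_1\cap(i-1,i]\subset[ix,i]$. Put $j=\lfloor y\rfloor+1$. Up to endpoints, $I\cap Z_1$ is contained in
$$[jx,j]\ \cup\ [jx+1,j+1]\ \cup\ [(j+1)x,jx+1].$$
Translate the part of $I$ in the second interval left by one. This increases the integrand and moves that part into $[jx,j]$. The translate meets $I$ in at most one point. So the first two intervals together contribute at most $\int_{jx}^jdz/z=\ln w$. The third contributes at most
$$\ln\frac{jx+1}{(j+1)x}\le\ln\frac{1+w}2.$$
The total is at most $\ln((w+w^2)/2)$. This is a convex function of $\ln w$, and it equals $\log_23\cdot\ln w$ at $w=1$ and $w=2$. The first claim follows.

For the second claim, substitute $z=\theta(\beta+j)$ in each interval of $Z_\beta$:
$$\int_{I\cap Z_\beta}\frac{dz}z\le\int_x^1\#\{j:\theta(\beta+j)\in I\}\,\frac{d\theta}\theta\le2\ln w.$$
The last step holds because the counted points are spaced $\theta>1/2$ apart. Finally, $2+\log_23<4$. ∎

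**Lemma C.2 (Geometric Progress).** *In a collection task, suppose $\gamma V\ge\theta\nu$ at every state that a given $k$-greedy policy can visit, where $0<\theta<1$. Put $\tau=H(1/\theta-1)$. Then $\mathbb E\,T\le1+\tau(1+\ln n)$.*

**Proof.** Let $W_t=\nu(s_t)-\gamma V(s_t)\ge0$, with $W_t=0$ for $t\ge T$. Each reward lowers $\nu$ by one. By (2.1) and $1/\gamma-1\ge1/H$,
$$\mathbb E[W_{t+1}\mid\text{history}]\le W_t-(1-\gamma)V(s_t)\le W_t-\gamma V(s_t)/H.$$
For $t<T$, the decrement $\gamma V(s_t)/H$ is at least $W_t/\tau$, and also at least $\theta/H$.

The first bound gives $\mathbb E\,W_t\le(1-\theta)n\,e^{-t/\tau}$. Summing the second from time $t$ onward gives
$$\mathbb E\,(T-t)^+\le(H/\theta)\,\mathbb E\,W_t\le\tau n\,e^{-t/\tau}.$$
Take $t=\lceil\tau\ln n\rceil$. ∎

**Lemma C.3 (Plans in a Maze).** *(i) A plan with positive return reaches its first pellet by a shortest path. (ii) If the agent is at a non-gate vertex of a nonempty cluster, every plan eats a pellet at its first step.*

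**Proof.** (i) Otherwise, replace the initial part by a shortest path. Every pellet of the plan is then eaten no later, and the first one strictly earlier.

(ii) Take a walk whose first step eats nothing, and let $u$ be a remaining pellet of the cluster. Insert a step to $u$ at the front. If the old walk visited $u$, delete its first such visit. Otherwise delete its last step. The result is a valid walk, because all neighbors of a non-gate vertex lie in its clique and staying is allowed.

Let the old reward times be $t_1<\dots<t_m$, all at least 2. The new walk earns a reward at step 1, and each old pellet is delayed by at most one step. So for $2\le i\le m$, its $i$th reward comes no later than $t_i$. Its return is therefore strictly larger. ∎
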